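\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{How many blocks does a two-sample permutation test need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-based and kernel two-sample statistics can be calibrated by permuting blocks of observations instead of single observations. Existing power guarantees for such tests need a statistic of special form or a monotonicity assumption on the alternative. We construct a block permutation test that needs neither. For large samples of comparable sizes, it uses $O(\log^2(1/\alpha))$ blocks, a number that does not grow with the sample size, and it has level at most $\alpha$. For every statistic and every data set, it reproduces the full permutation $p$-value $p$ with root mean squared error at most an arbitrarily small multiple of $\max(p,\alpha)$. It therefore inherits the power of the full permutation test against every alternative. We prove that no valid block test achieves this with a smaller order of blocks. If only consistency is to be inherited, the necessary and sufficient order is $\log(1/\alpha)$. In contrast, uniform permutation of a fixed number of blocks can have limiting power zero for the depth-based Sum statistic when the full test is consistent. The construction uses balanced exchanges of blocks, which do not form a group. Their validity follows from a mixing inequality for nearly independent random subsets.
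\end{abstract}

\section{Introduction}

Screening studies, such as comparisons of Raman spectra from healthy and cancerous tissue, involve many comparisons between two multivariate samples. Each is a test of
\[
H_0:F=G\quad\text{vs}\quad H_1:F\ne G
\]
from samples of sizes $m$ and $n$, and multiplicity often forces the level $\alpha$ to be small.

A depth function $D(x;F)$ leads to such tests through the quality index of \citet{LS},
\[
Q(F,G)=P\{D(X;F)\le D(Y;F)\},\qquad X\sim F,\ Y\sim G\text{ independent}.
\]
\citet{DEEPEAST} combine its two empirical versions by what they call same-attraction functions. Their main examples are the Sum and Product statistics
\[
S_{m,n}=\frac{mn}{m+n}\{1-Q(F_m,G_n)-Q(G_n,F_m)\},\qquad
P_{m,n}=\frac{mn}{m+n}\Big\{\frac14-Q(F_m,G_n)Q(G_n,F_m)\Big\}.
\]
They calibrate these with a Strategic Block Permutation Algorithm, which cuts the samples into blocks of equal size and permutes the blocks uniformly. Their Theorem 2 asserts consistency under their Assumption 5, which requires the limit of the normalized statistic to increase with a distance between parameters. This raises a general question. Can a test that moves only a few blocks be as powerful as the full permutation test, whatever the statistic, and how many blocks does it need?

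The closest results are those of \citet{DDM}. They show that block permutation makes the cost of each repetition independent of the sample size for quadratic statistics. For U- and V-statistics they also prove sufficient conditions for power that nearly match those known for the full test \citep{KBW}. These arguments use moments of the statistic and do not apply to a general function of depth ranks.

The difficulty is that a uniform permutation of a few blocks leaves part of the signal in the reference distribution. A natural remedy is to use only \emph{balanced} permutations, in which each new sample draws proportionally from the two old ones. But balanced permutations do not form a group, and \citet{SKO} showed that their $p$-values can be severely anti-conservative. \citet{KH} use subgroups that consist of balanced transformations, and analyze them in location models. The order of such a subgroup is at most the number of coordinates, so this approach needs at least $1/\alpha$ blocks. \citet{RBCT} and \citet{BR} obtain validity for arbitrary sets of permutations by composing two independent draws, and \citet{KK} study the power of generalized permutation tests. However, the composition of two balanced block permutations is usually not balanced.

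We answer the question for all statistics at once. Our test uses $O(\log^2(1/\alpha))$ blocks and has level at most $\alpha$. With high probability it reaches the same decision as the full permutation test, on every data set whose $p$-value is not very close to $\alpha$ (Theorem \ref{t1}). A simpler test with $O(\log(1/\alpha))$ blocks is consistent whenever the full test is (Theorem \ref{t2}). Both orders are optimal among all block tests (Theorem \ref{t3}).

Section 2 gives the definitions, the algorithm and the theorems. Section 3 applies them to depth-based tests and shows that uniform block permutation can fail for $S_{m,n}$. Section 4 discusses limitations. The proofs are in the Appendix.

\section{Balanced block permutation technique}

\subsection{Definitions and properties}

Let $N=m+n$ and $[N]=\{1,\dots,N\}$. The pooled data $z_1,\dots,z_N$ take values in any measurable space, and the first $m$ of them form the first sample. A \emph{split} is an $m$-subset $A$ of $[N]$, and the observed split is $A_0=[m]$. A \emph{statistic} is any measurable real function $T$ of two samples that is symmetric within each sample. We write $T(A)$ for its value when $(z_i)_{i\in A}$ is the first sample. The full permutation $p$-value is
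\[
p=\binom Nm^{-1}\#\{A:T(A)\ge T(A_0)\}.
\]

\begin{definition}[Block test]
A $B$-block test draws, independently of the data, a partition of $[N]$ into at most $B$ blocks such that $A_0$ is a union of blocks. It rejects with a probability that depends only on the partition and on the values $T(A)$ at the splits $A$ that are unions of blocks. It has level $\alpha$ if its rejection probability under $H_0$ is at most $\alpha$ for every statistic.
\end{definition}

Every split arises from $A_0$ by exchanging some number $d$ of observations from each sample. Let $p_d$ be the proportion of the splits with $d$ exchanges for which $T(A)\ge T(A_0)$. Then, as in \citet{Segal},
\begin{equation}\label{layers}
p=\sum_d w_dp_d,\qquad w_d=\binom md\binom nd\Big/\binom Nm.
\end{equation}
The hypergeometric law $w$ has mean $\bar\nu$ and variance close to $v$, where
\[
\bar\nu=mn/N,\qquad v=m^2n^2/N^3.
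\]
Under a uniform permutation of $B$ equal blocks, $d$ fluctuates on the scale $N/\sqrt B$ instead of $\sqrt N$. To handle every statistic, we arrange for $d$ to have nearly the law $w$.

\subsection{Balanced Block Permutation Algorithm}

The algorithm has a parameter $k=2^\ell$. It always exchanges exactly $k$ large blocks from each sample, which moves about $\bar\nu$ observations. It also exchanges some small blocks at random, which gives $d$ the correct fluctuations. Put
\[
b_1=\Big\lfloor\frac{kN}{n}\Big\rfloor-2,\qquad b_2=\Big\lfloor\frac{kN}{m}\Big\rfloor-2,\qquad
J=\Big\lfloor\frac{4v}{k^2}\Big\rfloor,\qquad s_0=\Big\lfloor\frac{\bar\nu}{k}-\frac J2\Big\rfloor.
\]
Throw $J$ balls independently and uniformly into $2k$ boxes labelled $(j,0),(j,1)$, $j\in[k]$. With $h_{j0},h_{j1}$ denoting the counts, define the block sizes
\begin{equation}\label{sizes}
s=s_0+\sum_{j=1}^k\min(h_{j0},h_{j1}),\qquad t_j=k|h_{j0}-h_{j1}|\quad(j\in[k]),\qquad t_{k+i}=2^{i-1}\quad(i\in[\ell]).
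\end{equation}

\begin{algorithm}
\caption{Balanced Block Permutation Algorithm}\label{alg}
\begin{algorithmic}
\State Draw the sizes \eqref{sizes}.
\State Partition the first sample uniformly at random into $b_1$ main blocks of size $s$, small blocks $E_j$ of size $t_j$ for $j\in[k+\ell]$, and a remainder.
\State Independently, partition the second sample in the same way into $b_2$ main blocks, small blocks $E'_j$, and a remainder.
\For{$r=1$ to $R$}
\State Starting from $A_0$, choose $k$ main blocks uniformly from each sample and exchange them.
\State Independently for each $j$, exchange $E_j$ with $E'_j$ with probability $1/2$. Call the resulting split $A_r$.
\EndFor
\State Output $\hat p=\big[1+\#\{r:T(A_r)\ge T(A_0)\}\big]/(R+1)$.
\end{algorithmic}
\end{algorithm}

The blocks fit into the samples when $k^2\le\bar\nu$. Indeed, $4v\le\bar\nu$ gives $kJ\le\bar\nu/k$, and so
\begin{equation}\label{fit}
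0\le\bar\nu-ks\le\frac{2\bar\nu}k,\qquad \sum_jt_j\le\frac{2\bar\nu}k,\qquad
\frac{2\bar\nu}k\le m-b_1s\le\frac{5m}k,\qquad \frac{2\bar\nu}k\le n-b_2s\le\frac{5n}k.
\end{equation}
The total number of blocks is at most $(N^2/(mn)+3)k$, which is $7k$ when $m=n$.

\subsection{Level, power and number of blocks}

\begin{assumption}\label{a1}
$\min(m,n)\ge\kappa N$ for a fixed $\kappa\in(0,1/2]$, and $0<\alpha\le1/2$.
\end{assumption}

\begin{theorem}\label{t1}
There is a constant $C_0$, depending only on $\kappa$, with the following property. Suppose that Assumption \ref{a1} holds, that $N\ge k^4$, and that
\[
\gamma:=\frac{\log(k/\alpha)}{\sqrt k}\le\frac1{2C_0}.
\]
Let Algorithm \ref{alg} reject when $\hat p\le(1-C_0\gamma)\alpha$. Then the following hold for every statistic.
\begin{itemize}
\item[(i)] For exchangeable data and every $R$,
\[
P(\hat p\le t)\le t+C_0\gamma\max(t,\alpha),\qquad 0\le t\le1.
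\]
In particular, the test has level $\alpha$.
\item[(ii)] If $R\ge1/(\alpha\gamma)$, then for every fixed data set,
\[
E(\hat p-p)^2\le C_0\gamma\max(p,\alpha)^2,
\]
where the expectation is over the randomness of the algorithm.
\item[(iii)] Let $R\ge1/(\alpha\gamma)$, let the data have any distribution, and let $\beta(t)=P(p\le t)$ be the power of the full test at level $t$. For every $\varepsilon\in(0,1)$,
\[
\beta\big((1-\varepsilon)\alpha\big)-\frac{4C_0\gamma}{\varepsilon^2}\le P(\text{reject})\le\beta\big((1+\varepsilon)\alpha\big)+\frac{4C_0\gamma}{\varepsilon^2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{pt1} and uses the lemmas of Appendix \ref{pl}.

\begin{remark}
The error in (iii) is at most $\varepsilon$ once $k\ge C\varepsilon^{-6}\log^2(1/(\alpha\varepsilon))$, where $C$ depends only on $\kappa$. Thus $O(\log^2(1/\alpha))$ blocks suffice for any fixed accuracy. Every power guarantee for the full two-sample test transfers in this way, including the minimax results of \citet{KBW}.
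\end{remark}

If only consistency is wanted, the small blocks can be dropped. Name the samples so that $m\le n$. Take a prime power $k\ge4/\kappa$, and now put $b_1=\lfloor kN/n\rfloor-1$ and $b_2=\lfloor kN/m\rfloor-1$. Draw $\nu$ from $w$ conditioned on
\[
\mathcal D=\{d:\ k\text{ divides }d,\ b_1d\le km,\ b_2d\le kn\}.
\]
Choose $b_1$ disjoint blocks of size $\nu/k$ uniformly at random in the first sample, and $b_2$ in the second. Reject if $T(A_0)>T(A)$ for every split $A$ that exchanges exactly $k$ blocks from each sample.

\begin{theorem}\label{t2}
Under Assumption \ref{a1}, this test uses at most $2k/\kappa$ blocks, and its level is at most
\[
\binom{b_1+b_2}{k-1}\Big/\binom{b_1+b_2}{b_1}\le e^{-\kappa^2k/16}.
\]
For $N\ge N_0(k,\kappa)$, every statistic and every data set, it fails to reject with probability at most $2k\binom{b_1}k\binom{b_2}k\,p$. Hence a level $\alpha$ test with $O(\log(1/\alpha))$ blocks has power tending to one whenever $p\to0$ in probability.
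\end{theorem}

For example, if $m=n$ and $k=7$, the test moves only 26 blocks and has level below $0.023$. The proof is in Appendix \ref{pt2}. The next theorem shows that neither order can be improved.

\begin{theorem}\label{t3}
Fix $\alpha$ and $B$, and consider a sequence of $B$-block tests of level $\alpha$, with $N\to\infty$ under Assumption \ref{a1}.
\begin{itemize}
\item[(i)] If the power tends to one for every statistic and every pair $(F,G)$ for which $p\to0$ in probability, then $B\ge\log_2(1/(e\alpha))$.
\item[(ii)] Let $\Lambda\ge1$. If, for every statistic, the tests reject with probability at least $1/2$ on every data set with $p\le\alpha/\Lambda$, then
\[
B\ge\frac{q_\alpha^4}{36\log^2(4\Lambda)}.
\]
Here $q_\alpha$ is the upper $\alpha$ quantile of $\mathcal N(0,1)$, so $q_\alpha^4\sim4\log^2(1/\alpha)$ as $\alpha\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{pt3}. Applied to a fixed data set with $\varepsilon=1/2$, Theorem \ref{t1}(iii) meets the requirement in (ii) for $\Lambda=2$ with $O(\log^2(1/\alpha))$ blocks.

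\section{Depth-based two-sample tests}

The following consequence of Theorem \ref{t1}(iii) applies to $S_{m,n}$, $P_{m,n}$ and every other same-attraction function, for every depth. The alternatives and the dimension may change with $N$.

\begin{corollary}
Under Assumption \ref{a1}, suppose that the power of the full test at level $t$ converges to $\beta_\infty(t)$ for $t$ near $\alpha$, and that $\beta_\infty$ is continuous at $\alpha$. Let $k\to\infty$ arbitrarily slowly, with $k^4\le N$ and $R\ge1/(\alpha\gamma)$. Then the power of the test in Theorem \ref{t1} converges to $\beta_\infty(\alpha)$.
\end{corollary}

Theorem \ref{t2} gives consistency with a fixed number of blocks and without Assumption 5 of \citet{DEEPEAST}. For uniform block permutation, some assumption of that kind is needed, even with their univariate Euclidean depth $D(x;F)=1/\{1+(x-\mu_F)^2\}$, where $\mu_F$ is the mean of $F$.

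\begin{proposition}\label{p1}
For every $b\ge3$ there are compactly supported continuous distributions $F,G$ on $\mathbb R$ with the following property. Use $S_{m,n}$ with Euclidean depth, and let $m=n=bs$ with $s\to\infty$. Then $p\to0$ in probability. But uniform permutation of the $2b$ blocks of size $s$, with a number of repetitions tending to infinity, has power tending to zero at every level $\alpha<2/5$.
\end{proposition}

The proof is in Appendix \ref{pp1}.

Blocks save time when the statistic can be computed from block summaries, as \citet{DDM} observed for quadratic statistics. After the summaries are stored, one repetition of Algorithm \ref{alg} costs $O(k^r)$ operations for a U-statistic of degree $r$. Theorem \ref{t1} also covers ratios, maxima and other nonlinear functions of such statistics. For Spatial depth, store the sum of the unit vectors from $z_i$ to the points of each block, for every $i$. In fixed dimension, each value of $S_{m,n}$ or $P_{m,n}$ then costs $O(Nk+N\log N)$ operations, compared with $O(N^2)$ for direct evaluation.

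\section{Conclusions and Limitations}

For samples of comparable sizes, the number of blocks needed to reproduce the decisions of an arbitrary permutation test is of order $\log^2(1/\alpha)$. The number needed to preserve its consistency is of order $\log(1/\alpha)$.

We have not optimized $C_0$, the dependence on $\varepsilon$ and $\kappa$, or the condition $N\ge k^4$, and we make no claim about small samples. Remark \ref{exact} gives a version of the test that does not require the value of $C_0$. The lower bound in Theorem \ref{t3}(ii) concerns agreement on every data set, and fewer blocks may suffice against a particular alternative. Finally, a statistic with no useful block summaries is no faster to evaluate on blocks.

\appendix
\section*{Appendix}

\section{Proof of Lemmas}\label{pl}

We use three published facts.
\begin{itemize}
\item[(F1)] A binomial or hypergeometric variable $S$ with $r$ draws satisfies $P(|S-ES|\ge y)\le2e^{-2y^2/r}$ \citep{Hoeffding}. Consequently $\|S-ES\|_j\le C\sqrt{jr}$ for $j\ge1$.
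\item[(F2)] On the uniform cube $\{0,1\}^M$, a polynomial $h$ of degree at most $j$ satisfies $\|h\|_q\le(q-1)^{j/2}\|h\|_2$ for $q\ge2$. If $(\xi_i,\xi'_i)$ are independent pairs of fair bits with correlation $\rho$, then $Ef(\xi)g(\xi')\le\|f\|_{1+|\rho|}\|g\|_{1+|\rho|}$ \citep[Chapters 9--10]{OD}.
\item[(F3)] Identify subsets of $[M]$ with vectors in $\{0,1\}^M$. Let $\mathcal H_j$ be the span of the products $\prod_{i=1}^j(x_{a_i}-x_{a'_i})$ with $2j$ distinct indices. Each $\mathcal H_j$, $j\le M/2$, is an irreducible representation of the symmetric group. Restriction to the $a$-subsets is injective on $\mathcal H_j$ for $j\le\min(a,M-a)$. These restrictions form an orthogonal decomposition of the space of functions on the $a$-subsets \citep{FM}.
\end{itemize}

Call $(U,U')$ a \emph{$(\theta,\delta)$-pair} on $[M]$ if it is uniform among the pairs of subsets with prescribed $|U|$, $|U'|$ and $|U\cap U'|$, each of the four cells of its Venn diagram has at least $\theta M$ points, and
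\[
\Big|\frac{|U\cap U'|}M-\frac{|U||U'|}{M^2}\Big|+\frac1{\sqrt M}\le\delta.
\]
The first lemma says that even rare events are nearly independent for such pairs. Its proof combines eigenvalue bounds with hypercontractivity, a method used on the sphere by \citet{KR}.

\begin{lemma}\label{mix}
For each $\theta>0$ there are $C,c>0$ with the following property. Let $(U,U')$ and $(V,V')$ be independent $(\theta,\delta)$-pairs, possibly on different ground sets. Let $L\ge1$, $\delta^2L\le c$ and $u=e^{-L}$. If $f=f(U,V)$ and $g=g(U',V')$ take values in $[0,1]$, then
\[
|\mathrm{Cov}(f,g)|\le(Ef+u)(Eg+u)\big\{C\delta L\,e^{C\delta^2L^2}+u\big\}.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\theta$. Put $j_0=\lceil12L/\theta^2\rceil$. The size $M$ of either ground set satisfies $L\le cM$. For small $c$ we therefore have $j_0\le\theta M/2\le M/8$. Steps 1--3 concern $(U,U')$ and apply equally to $(V,V')$. Write $a=|U|$.

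\emph{Step 1: Diagonalization.} Let $W$ be a random subset such that the law of $(U,W)$ is invariant under relabelling of $[M]$. Then
\begin{equation}\label{eig}
E[h(W)\mid U]=\lambda_jh(U)\quad(h\in\mathcal H_j),\qquad
\lambda_j=E\Big[\prod_{i=1}^j\{1_W(a_i)-1_W(a'_i)\}\,\Big|\,U\Big],
\end{equation}
where $a_i\in U$ and $a'_i\notin U$ are any distinct points, and $\lambda_j=0$ if there are not enough points. It suffices to check this for a product $h$ as in (F3). If both indices of some factor lie on the same side of $U$, transposing them shows that both sides vanish. Otherwise the identity is the definition of $\lambda_j$, up to a common sign.

Let $\lambda_j$ correspond to $(U,U')$ and $\lambda'_j$ to $(U',U)$. By \eqref{eig}, conditional expectation from functions of $U'$ to functions of $U$ respects the decomposition in (F3). On $\mathcal H_j$, its composition with its adjoint is multiplication by $\lambda_j\lambda'_j$. Its norm there is thus $\sigma_j=(\lambda_j\lambda'_j)^{1/2}\le1$.

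\emph{Step 2: Singular values.} We claim that
\begin{equation}\label{sing}
\sigma_j\le(C\delta\sqrt j)^j\quad(j\ge1),\qquad \sigma_j\le u^3\quad(j\ge j_0).
\end{equation}
By symmetry it suffices to prove these bounds for $|\lambda_j|$, with $j\le M':=\min(a,M-a)$. Fix $U$ and $M'$ disjoint pairs $a_i\in U$, $a'_i\notin U$. Set $y_i=1_{U'}(a_i)-1_{U'}(a'_i)$ and $S=\sum_iy_i$. The $y_i$ are exchangeable, so $\lambda_j=Ee_j(y)/\binom{M'}j$, where $e_j$ is the elementary symmetric polynomial.

We bound $e_j$ by an inequality of the type studied by \citet{GY}. For complex $\zeta$ with $|\zeta|=r$,
\[
\Big|\prod_i(1+\zeta y_i)\Big|\le\exp(r|S|+r^2M'/2).
\]
For $r=j/(|S|+\sqrt{jM'})$ the right side is at most $e^j$. Cauchy's estimate and $\binom{M'}j\ge(M'/j)^j$ give
\[
|\lambda_j|\le e^j\,E\big(|S|/M'+\sqrt{j/M'}\big)^j.
\]
Now $S$ is a difference of two hypergeometric variables with $M'\ge2\theta M$ draws each, and
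\[
\frac{|ES|}{M'}=\frac{\big|M|U\cap U'|-|U||U'|\big|}{a(M-a)}\le C\delta.
\]
So (F1) gives the first bound. For the second, take $i\le j_0$ and condition on which points of the earlier pairs lie in $U'$. Both $a_i$ and $a'_i$ then lie in $U'$ with probability at least $\theta^2/4$, in which case $y_i=0$. Hence $|\lambda_j|\le(1-\theta^2/4)^{j_0}\le u^3$ for $j\ge j_0$.

\emph{Step 3: Moments.} We claim that
\begin{equation}\label{hyp}
\|h(U)\|_q\le(C\sqrt q)^j\|h(U)\|_2\qquad(h\in\mathcal H_j,\ j\le j_0,\ q\ge2),
\end{equation}
and likewise for $U'$. Let $j\ge1$. Draw $r\sim\mathrm{Bin}(M,1/2)$ independently of $U$, and let $W$ be a uniform $r$-set contained in $U$ or containing $U$. Then $W$ is uniform on the cube.

Given $r$, the coefficient in \eqref{eig} is $(r)_j/(a)_j$ if $r\le a$, and $(M-r)_j/(M-a)_j$ otherwise, where $(\cdot)_j$ is the falling factorial. It is nonnegative, and it is at least $8^{-j}$ when $M/4\le r\le3M/4$. That event has probability at least $1/2$, so the averaged coefficient is at least $16^{-j}$. Jensen's inequality and (F2) give
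\[
\|h(U)\|_q\le16^j\|h(W)\|_q\le(16\sqrt q)^j\|h(W)\|_2.
\]
By Schur's lemma, $\|h(W)\|_2/\|h(U)\|_2$ is the same for all nonzero $h\in\mathcal H_j$. For a product as in (F3), the numerator is at most one and the denominator is at least $\theta^j$. This proves \eqref{hyp}.

\emph{Step 4: Summation.} Write $f=\sum f_{ij}$ and $g=\sum g_{ij}$, with components in $\mathcal H_i\otimes\mathcal H_j$. Let $i,j\le j_0$ and $r=i+j\ge1$. Applying \eqref{hyp} in each variable, with Minkowski's integral inequality in between, gives $\|f_{ij}\|_q\le(C\sqrt q)^r\|f_{ij}\|_2$. By H\"older's inequality,
\[
\|f_{ij}\|_2^2=E[ff_{ij}]\le(Ef)^{1-1/q}\|f_{ij}\|_q\le(Ef+u)e^{L/q}\|f_{ij}\|_q.
\]
The choice $q=4j_0/r\ge2$ yields $\|f_{ij}\|_2\le(Ef+u)(C\sqrt{L/r})^r$. The same holds for $g$. By \eqref{sing}, these components contribute at most
\[
(Ef+u)(Eg+u)\sum_{r\ge1}(r+1)\Big(\frac{C\delta L}{\sqrt r}\Big)^r
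\]
to the absolute covariance. The sum is at most $C'\delta Le^{C'\delta^2L^2}$, because $r+1\le2^r$ and, by the Cauchy--Schwarz inequality,
\[
\sum_{r\ge1}(y/\sqrt r)^r\le y\sum_{r\ge0}y^r/\sqrt{r!}\le\sqrt2\,ye^{y^2}\qquad(y\ge0).
\]
The components with $\max(i,j)>j_0$ contribute at most $u^3\|f\|_2\|g\|_2\le u(Ef+u)(Eg+u)$.
\end{proof}

For the rest of this appendix and in Appendix \ref{pt1}, we work in the setting of Theorem \ref{t1}. Constants depend only on $\kappa$, and
\[
L=\log(k/\alpha),\qquad u=e^{-L}=\alpha/k,\qquad\theta=\kappa^2/4.
\]
By taking $C_0$ large we may assume that $\gamma$ is as small as needed. Then $k$ is large, $1\le L\le\sqrt k$, $u\le\gamma\alpha$ and $k^2\le\bar\nu$.

Number the main blocks $1,\dots,b$, where $b=b_1+b_2$, starting with those of the first sample. Let
\[
\Omega=\{(x,\eta):x\subset[b],\ |x|=b_1,\ \eta\in\{0,1\}^{k+\ell}\},
\]
and let $\mu$ be the uniform law on $\Omega$. For $\omega=(x,\eta)$, the split $A_\omega$ consists of the main blocks in $x$, the blocks $E_j$ with $\eta_j=0$, the blocks $E'_j$ with $\eta_j=1$, and the remainder of the first sample. The observed split corresponds to $\omega_0=([b_1],0)$.

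Let $K(\omega,\cdot)$ be the uniform law on $\{(x',\eta')\in\Omega:|x\setminus x'|=k\}$, and define
\[
\psi(\omega)=K\big(\omega,\{\omega':T(A_{\omega'})\ge T(A_\omega)\}\big),\qquad\psi_0=\psi(\omega_0).
\]
Given the data and the blocks, $(R+1)\hat p-1$ has the law $\mathrm{Bin}(R,\psi_0)$.

\begin{lemma}\label{sym}
For exchangeable data and fixed blocks, the law of $\psi(\omega)$ does not depend on $\omega$. Hence $P(\psi_0\le t)=E\mu\{\psi\le t\}$.
\end{lemma}

\begin{proof}
Consider the permutations of $[N]$ that permute the main blocks and exchange some of the $E_j$ with the corresponding $E'_j$. The induced maps of $\Omega$ act transitively and preserve $K$. Applying such a permutation $g$ to the data turns $T(A_\omega)$ into $T(A_{g\omega})$, and so turns $\psi(\omega_0)$ into $\psi(g\omega_0)$. It leaves the law of the data unchanged.
\end{proof}

\begin{lemma}\label{cal}
For all data, all blocks and all $t\ge0$, we have $\mu\{\psi\le t\}\le(1+C\gamma)t+3u$.
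\end{lemma}

\begin{proof}
Draw $\omega=(x,\eta)$ from $\mu$ and $\omega'=(x',\eta')$ from $K(\omega,\cdot)$. The cells of $(x,x')$ have sizes $b_1-k$, $k$, $k$ and $b_2-k$. Each is at least $\kappa k/2\ge\theta b$. Also $b_1b_2/b=k+O(1)$, so
\[
\frac{b_1-k}b-\frac{b_1^2}{b^2}=\frac{b_1b_2/b-k}{b}=O(1/k).
\]
Thus $(x,x')$ is a $(\theta,C/\sqrt k)$-pair. The vectors $\eta$ and $\eta'$ are uniform, and independent of each other and of $(x,x')$. Average over them and apply Lemma \ref{mix} to functions that ignore the second pair. For any $\mathcal A,\mathcal B\subset\Omega$ of measure at least $u$, this gives
\begin{equation}\label{two}
P(\omega\in\mathcal A,\ \omega'\in\mathcal B)\ge(1-C\gamma)\mu(\mathcal A)\mu(\mathcal B).
\end{equation}

Let $\mathcal E=\{\psi\le t\}$. We may assume that $\mu(\mathcal E)>3u$. Let $\mathcal A$ consist of the $\lceil u|\Omega|\rceil$ elements of $\mathcal E$ with the smallest values of $T(A_\omega)$, with ties broken arbitrarily, and let $\mathcal B=\mathcal E\setminus\mathcal A$. Since $|\Omega|\ge2^k\ge1/u$, we have $u\le\mu(\mathcal A)\le2u$ and $\mu(\mathcal B)\ge\mu(\mathcal E)-2u\ge u$.

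Every $\omega\in\mathcal A$ satisfies $K(\omega,\mathcal B)\le\psi(\omega)\le t$. The left side of \eqref{two} is therefore at most $t\mu(\mathcal A)$, and so $(1-C\gamma)(\mu(\mathcal E)-2u)\le t$.
\end{proof}

\begin{lemma}\label{bias}
For fixed data, $\tilde p:=E\psi_0$ satisfies $|\tilde p-p|\le C\gamma\max(p,\alpha)$.
\end{lemma}

\begin{proof}
Draw $(x,\eta)$ from $K(\omega_0,\cdot)$. The number of observations exchanged from each sample is $\nu=ks+\sum_jt_j\eta_j$. For $j\in[k]$, put $\tau_j=\eta_j$ if $h_{j1}\ge h_{j0}$, and $\tau_j=1-\eta_j$ otherwise. Then $\tau$ is uniform and independent of the balls, and \eqref{sizes} gives
\begin{equation}\label{nu}
\nu=k(s_0+H)+\zeta,\qquad H=\sum_{j=1}^kh_{j\tau_j},\qquad\zeta=\sum_{i=1}^\ell2^{i-1}\eta_{k+i}.
\end{equation}
Here $H\sim\mathrm{Bin}(J,1/2)$, and $\zeta$ is independent of $H$ and uniform on $\{0,\dots,k-1\}$. Given the balls and $(x,\eta)$, the exchanged sets are independent uniform $\nu$-subsets of the two samples. Hence $\tilde p=\sum_d\tilde w_dp_d$, where $\tilde w$ is the law of $\nu$. We compare
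\[
\tilde w_d=\frac{P(H=\lfloor d/k\rfloor-s_0)}k\quad\text{with}\quad
w_d=\frac{P\{\mathrm{Bin}(m,n/N)=d\}\,P\{\mathrm{Bin}(n,m/N)=d\}}{P\{\mathrm{Bin}(N,m/N)=m\}}.
\]

Consider a binomial law with $r$ trials, success probability in $[\kappa,1-\kappa]$ and variance $\sigma^2$. By Stirling's formula, its mass at an integer $y$ standard deviations from the mean is
\[
(2\pi\sigma^2)^{-1/2}\exp\{-y^2/2+O((1+|y|^3)/\sqrt r)\},\qquad|y|\le c\sqrt r.
\]
We have $k^2J/4=v+O(k^2)$ and $k(\lfloor d/k\rfloor-s_0-J/2)=d-\bar\nu+O(k)$. So for $|d-\bar\nu|\le\sqrt{LN}$, both $w_d$ and $\tilde w_d$ are of the form
\[
(2\pi v)^{-1/2}\exp\Big\{-\frac{(d-\bar\nu)^2}{2v}+O\Big(\frac{kL^{3/2}}{\sqrt N}\Big)\Big\}.
\]
The error term is $O(\gamma)$ because $N\ge k^4$.

By (F1), $w$ gives mass at most $2u$ to the remaining values of $d$. So does $\tilde w$, since $|\nu-\bar\nu|\le k|H-J/2|+k$ and $k^2J\le N/4$. By \eqref{layers}, $|\tilde p-p|\le C\gamma p+4u$.
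\end{proof}

\begin{lemma}\label{var}
For fixed data, $\mathrm{Var}(\psi_0)\le C\gamma(\tilde p+u)^2$.
\end{lemma}

\begin{proof}
Take two independent draws from $K(\omega_0,\cdot)$, using the same blocks. Let $U$ and $V$ be the sets that leave the first and the second sample in the first draw, so that $|U|=|V|=\nu$. Let $f=f(U,V)$ indicate that the resulting statistic is at least $T(A_0)$. Primes denote the same objects for the second draw. Then
\[
E(\psi_0+u)^2=E[(f+u)(f'+u)].
\]

\emph{Step 1: Averaging over the partitions.} Let $\mathcal F$ be generated by the balls and the two draws. Given $\mathcal F$, the pairs $(U,U')$ and $(V,V')$ are independent, and each is uniform with prescribed sizes and intersection size.

For $i=1,2$, let $k^2/b_i+\Gamma_i$ be the number of main blocks of sample $i$ that move in both draws. It is hypergeometric with $k$ draws and mean $k^2/b_i$. Put $\Gamma=(1+|\Gamma_1|+|\Gamma_2|)/\sqrt k$. Then $\Gamma$ is independent of $(\nu,\nu')$, and (F1) gives $Ee^{c_1\Gamma^2}\le2$ for an absolute constant $c_1>0$. By \eqref{fit},
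\[
\nu,\nu'=\bar\nu+O(N/k),\qquad
|U\cap U'|=s\Gamma_1+\frac{(ks)^2}{b_1s}+O(N/k)=s\Gamma_1+\frac{\bar\nu^2}m+O(N/k).
\]
The same holds for $|V\cap V'|$, with $\Gamma_2,b_2,n$ in place of $\Gamma_1,b_1,m$. Also $\bar\nu/m$ and $\bar\nu/n$ lie in $[\kappa,1-\kappa]$.

Set $\delta=C_1\Gamma/\sqrt k$ with $C_1$ large. For small $c$, both pairs are then $(\theta,\delta)$-pairs on the event $\{\delta^2L\le c\}$. The complement of this event has probability at most $2\exp(-c'L/\gamma^2)\le u^3$. On the event, Lemma \ref{mix} and $\delta L=C_1\gamma\Gamma$ give
\[
E[(f+u)(f'+u)\mid\mathcal F]\le(p_\nu+u)(p_{\nu'}+u)\big\{1+C\gamma\Gamma e^{C\gamma^2\Gamma^2}+u\big\}.
\]
For small $\gamma$, the factor in braces has mean at most $1+C\gamma$. By independence,
\begin{equation}\label{step1}
E(\psi_0+u)^2\le(1+C\gamma)E[(p_\nu+u)(p_{\nu'}+u)]+4u^3.
\end{equation}

\emph{Step 2: Averaging over the sizes.} For $0\le h\le J$ define
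\[
g(h)=u+\frac1k\sum_{i=0}^{k-1}p_{k(s_0+h)+i}\in[u,2].
\]
By \eqref{nu}, $Eg(H)=\tilde p+u$ and $E[(p_\nu+u)(p_{\nu'}+u)]=Eg(H)g(H')$.

Condition on $\tau$ and $\tau'$. A ball in box $(j,i)$ contributes the bit $1\{i=\tau_j\}$ to $H$ and the bit $1\{i=\tau'_j\}$ to $H'$. These pairs of bits are independent over the balls. Each bit is fair, and the correlation within a pair is $\rho=k^{-1}\sum_j(-1)^{\tau_j+\tau'_j}$. By (F2) and $u\le g\le2$,
\[
E[g(H)g(H')\mid\tau,\tau']\le\|g(H)\|_{1+|\rho|}^2\le(\tilde p+u)^2(2/u)^{2|\rho|}\le(\tilde p+u)^2e^{4L|\rho|}.
\]
Since $\rho$ is the mean of $k$ independent signs, (F1) gives $Ee^{4L|\rho|}\le1+C\gamma$. Substitute this in \eqref{step1} and subtract $(E\psi_0+u)^2=(\tilde p+u)^2$. As $u^3\le\gamma(\tilde p+u)^2$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{pt1}

(i) Lemmas \ref{sym} and \ref{cal} give $P(\psi_0\le y)\le(1+C\gamma)y+3u$ for all $y\ge0$. Let $i=\lfloor t(R+1)\rfloor$. The cases $i=0$ and $i=R+1$ are trivial. Otherwise, represent $(R+1)\hat p-1$ as the number of $R$ independent uniform variables that are at most $\psi_0$. If $\xi_{(i)}$ is the $i$th smallest of them, then
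\[
P(\hat p\le t)=P(\psi_0<\xi_{(i)})\le(1+C\gamma)\frac{i}{R+1}+3u\le t+C_0\gamma\max(t,\alpha).
\]

(ii) Lemmas \ref{bias} and \ref{var} give $E(\psi_0-p)^2\le C\gamma\max(p,\alpha)^2$. The conditional binomial law gives
\[
E(\hat p-\psi_0)^2\le\tilde p/R+1/R^2\le C\gamma\max(p,\alpha)^2.
\]
Together these prove (ii).

(iii) We may assume that $C_0\gamma\le\varepsilon/2$, since otherwise the bounds are trivial. Fix the data. If $p\le(1-\varepsilon)\alpha$ and the test does not reject, then $\hat p-p\ge\varepsilon\alpha/2$. If $p>(1+\varepsilon)\alpha$ and the test rejects, then $p-\hat p\ge\varepsilon p/2$. By (ii) and Markov's inequality, in either case the event has probability at most $4C_0\gamma/\varepsilon^2$. Integrating over the data gives (iii). \qed

\begin{remark}\label{exact}
One can avoid using $C_0$ by prepivoting \citep{Beran}. Put $p^*=\mu\{\psi\le\psi_0\}$. The symmetry in Lemma \ref{sym} shows that $P(p^*\le t)\le t$ under $H_0$ for all $t$. Lemma \ref{cal} gives $p^*\le(1+C\gamma)\psi_0+3u$. So the test that rejects when $p^*\le\alpha$ satisfies the lower bound in (iii), after enlarging $C_0$. It needs $e^{O(k)}$ evaluations of $T$, a number that does not depend on $N$.
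\end{remark}

\section{Proof of Theorem \ref{t2}}\label{pt2}

We use the following theorem of \citet{FW}; see also \citet[Theorem 12]{KL}. Let $k$ be a prime power with $k<r\le2k-1$. If no two members of a family of $r$-subsets of $[b]$ meet in exactly $r-k$ points, then the family has at most $\binom b{k-1}$ members.

Put $b=b_1+b_2$. Including the two remainders, there are $b+2\le kN^2/(mn)\le2k/\kappa$ blocks. Since $m\le n$ and $k\ge4/\kappa$, we have $b_1\le b_2$ and $k+\kappa k/2\le b_1\le2k-1$.

Fix the data and the blocks. Call a $b_1$-subset $x$ of $[b]$ \emph{rejecting} if its statistic strictly exceeds that of every $b_1$-subset $x'$ with $|x\setminus x'|=k$. Two rejecting subsets cannot meet in $b_1-k$ points, since each would have the larger statistic. So at most $\binom b{k-1}$ subsets are rejecting. As in Lemma \ref{sym}, under $H_0$ all $b_1$-subsets are equally likely to be rejecting. The level is therefore at most
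\[
\frac{\binom b{k-1}}{\binom b{b_1}}=\prod_{r=0}^{b_1-k}\frac{b_1-r}{b_2+r+1}\le\prod_{r=0}^{b_1-k}e^{-r/b_1}\le\exp\Big\{-\frac{(b_1-k)^2}{2b_1}\Big\}\le e^{-\kappa^2k/16}.
\]

The law $w$ is unimodal and its largest mass tends to zero. Hence the multiples of $k$ have mass $1/k+o(1)$. The two inequalities in the definition of $\mathcal D$ hold whenever $d\le(1+\kappa/k)\bar\nu$, and these values of $d$ have mass $1-o(1)$. So $w(\mathcal D)\ge1/(2k)$ for $N\ge N_0(k,\kappa)$.

Given $\nu$, each of the $\binom{b_1}k\binom{b_2}k$ comparison splits is uniform among the splits with $\nu$ exchanges. Its statistic is thus at least $T(A_0)$ with probability
\[
\sum_{d\in\mathcal D}w_dp_d/w(\mathcal D)\le2kp.
\]
A union bound completes the proof. \qed

\section{Proof of Theorem \ref{t3}}\label{pt3}

(i) Let $F$ and $G$ be uniform on $[0,1]$ and $[1,2]$, and let $T$ indicate that the first sample lies entirely below the second. Then $p=\binom Nm^{-1}\to0$. The test sees the value one at $A_0$ and zero at every other split that is a union of blocks. Let $\phi$ be its rejection probability on this pattern, averaged over the partition. Then $\phi\to1$.

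Now attach independent Bernoulli$(2^{-B})$ values to the $m$-subsets of $[N]$. Each realization defines a statistic, namely the value attached to the set of pooled ranks of the first sample, with value zero if there are ties. Take $F=G$ continuous. At most $2^B$ splits are unions of blocks, and their rank sets are distinct. Given the partition and the data, the pattern above therefore occurs with probability at least
\[
2^{-B}(1-2^{-B})^{2^B-1}\ge2^{-B}/e.
\]
Averaging the level constraint over these statistics gives $\phi\le e2^B\alpha$, which proves (i).

(ii) Let $T$ be $\sqrt{mn/N}$ times the difference of the sample means. Then $T(A_0)=\langle a,z\rangle$ for a unit vector $a$ that is constant on blocks. Let the $z_i$ be independent $\mathcal N(0,\sigma^2)$, and write $z=Wa+\xi$ with $\xi\perp a$. Then $W\sim\mathcal N(0,\sigma^2)$ is independent of $\xi$. Let $\phi_\sigma(y)$ be the rejection probability for the data $ya+\xi$.

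Given the partition, the test depends on $\xi$ only through its projection on the vectors that are constant on blocks. This projection is a spherical Gaussian vector in fewer than $B$ dimensions. Take $\sigma^2=1+\eta$ with $\eta=1/(2\sqrt B)$. The Kullback--Leibler divergence of its law from its law at $\sigma=1$ is at most
\[
\tfrac B2\{\eta-\log(1+\eta)\}\le B\eta^2/4=1/16.
\]
By Pinsker's inequality, $\phi_\sigma(y)\ge\phi_1(y)-1/4$ for every $y$.

For $\sigma=1$ and fixed $y$, the data $ya+\xi$ have sample variance $1+o_P(1)$, and their largest absolute value is $o_P(\sqrt N)$. The permutation central limit theorem \citep{Hajek} gives $p\to\bar\Phi(y)$ in probability, where $\bar\Phi$ is the standard normal tail. Let $q$ satisfy $\bar\Phi(q)=\alpha/\Lambda$, so that $q\ge q_\alpha\ge0$. The hypothesis gives $\liminf\phi_1(y)\ge1/2$ for all $y>q$.

Apply the level constraint at $\sigma^2=1+\eta$. By Fatou's lemma,
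\[
\alpha\ge\frac14\bar\Phi(q/\sigma)\ge\frac14\bar\Phi(q)\exp\Big\{\frac{q^2(1-\sigma^{-2})}2\Big\}\ge\frac{\alpha}{4\Lambda}\exp\Big\{\frac{q^2}{6\sqrt B}\Big\}.
\]
The second inequality uses $-(\log\bar\Phi)'(y)\ge y$, and the third uses $1-\sigma^{-2}\ge1/(3\sqrt B)$. Rearranging proves (ii). \qed

\section{Proof of Proposition \ref{p1}}\label{pp1}

Write $\Delta(F,G)=1-Q(F,G)-Q(G,F)$. Note that $|x-\mu|>|y-\mu|$ exactly when $(x-y)(x+y-2\mu)>0$. So for continuous $F,G$ with means $-\rho$ and $\rho>0$,
\begin{equation}\label{delta}
\Delta(F,G)=E\big[\mathrm{sign}(Y-X)\,1\{|X+Y|<2\rho\}\big].
\end{equation}

Let $a=1/2+1/(32b)$. Let $F$ be the mixture of the uniform laws on three intervals of length $1/b$, centred at $-c$, $3$ and $5-2/b$, with weights $a$, $(1-a)/2$ and $(1-a)/2$. Choose $c>1$ so that $F$ has mean $-1$. Let $G$ be the reflection of $F$ about zero, and put $F_\rho=\frac{1+\rho}2F+\frac{1-\rho}2G$.

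The integrand in \eqref{delta} is antisymmetric in $(X,Y)$, and $\Delta$ is symmetric in its two arguments. Hence, for independent $X,X'\sim F$,
\[
\Delta(F_\rho,F_{-\rho})=-|\rho|\,E\big[\mathrm{sign}(X+X')\,1\{|X-X'|<2|\rho|\}\big].
\]
For $1/b\le|\rho|\le1-2/b$, the indicator selects exactly the pairs that lie in the same interval. For $\rho=1$, it also selects the pairs in the two different positive intervals. Therefore
\[
\Delta(F,G)=a^2-(1-a)^2=\frac1{16b},\qquad
\Delta(F_\rho,F_{-\rho})=|\rho|\Big\{a^2-\frac{(1-a)^2}2\Big\}\ge\frac1{8b}\quad\Big(\frac1b\le|\rho|\le1-\frac2b\Big).
\]

If $j$ blocks are exchanged, the two empirical laws and their means converge to those of $F_\rho$ and $F_{-\rho}$, where $\rho=1-2j/b$. These laws are continuous, so $(2/n)S_{n,n}$ converges to $\Delta(F_\rho,F_{-\rho})$. With probability tending to one, the permuted statistic thus exceeds the observed one for all $j\notin\{0,b/2,b\}$.

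The number $j$ has probabilities proportional to $\binom bj^2$. The weight of $\{0,b\}$ is $b^{-2}$ times that of $\{1,b-1\}$. For even $b\ge4$, the weight of $b/2$ is at most $9/8$ times that of $\{b/2-1,b/2+1\}$. So
\[
P(j\notin\{0,b/2,b\})\ge(1+1/9+9/8)^{-1}>2/5.
\]
The block $p$-value therefore exceeds $2/5$ with probability tending to one.

Under a uniform split of all observations, both empirical laws and their means converge in probability to those of $F_0$. Then $(2/n)S_{n,n}\to0$, while the observed value tends to $1/(16b)$. Hence $p\to0$ in probability. \qed

\end{document}
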